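# Minimax Exploration with Nonparametric Critics via Multiscale Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploration with a non-linear critic class is usually analyzed by assuming that the class is closed under Bellman backups and has small eluder dimension $d$. In this setting Li, Wang, Cheng and Yang (2023) find an $\varepsilon$-optimal policy of a discounted MDP with $\widetilde O(d^3H^8/\varepsilon^3)$ samples, where $H=1/(1-\gamma)$. Their theorem measures the class at one very fine scale, and is void for many nonparametric classes. We determine which scales matter. Suppose that the metric entropy and the eluder dimension at relative scale $x$ grow like $Lx^{-q}$ and $dx^{-p}$. With $A$ actions, we prove that

$$
\widetilde O\left(\min\left\{\frac{L\,d^{1+q/2}}{H}\Big(\frac{H^2}{\varepsilon}\Big)^{(2+p)(2+q)/2},\ \ \frac{A\,L^2}{H^{\min\{q,1\}}}\Big(\frac{H^2}{\varepsilon}\Big)^{2+q}\right\}\right)
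$$

samples suffice, for all $p,q\ge0$. The second bound needs no assumption on the eluder dimension, and its exponent $2+q$ is that of ordinary regression. We also prove that each bound is minimax optimal in all of its parameters, up to logarithms.

## 1 Introduction

A reinforcement learning (RL) agent with a rich critic class must collect the data that the critic needs. Guarantees for policy optimization with exploration were obtained for linear critics (Agarwal et al., 2020; Zanette et al., 2021) and for closed non-linear classes (Feng et al., 2021). In the latter setting, the algorithm LPO of Li et al. (2023) lowered the dependence on the accuracy from $\varepsilon^{-8}$ to $\varepsilon^{-3}$.

Their theorem, however, is suited to classes of essentially finite dimension. It needs $N\gtrsim d^2H^4/\varepsilon^2$ outer iterations, where $d$ is the eluder dimension at scale $1/N$. If this dimension grows like $x^{-p}$ with $p\ge1/2$, no such $N$ exists. Lipschitz functions on an interval already have $p=1$. For ReLU networks, the eluder dimension is exponential in the input dimension (Dong et al., 2021).

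We give an algorithm, **MOC** (*Multiscale Optimistic Critic*), that examines each critic at every resolution. A large Bellman residual can be detected with a coarse cover of the class, which is cheap. A small residual needs a fine cover, but it matters only if it is met often. Balancing these two effects scale by scale gives the optimal rates.

**Our Contribution.**

- We prove two sample bounds for arbitrary closed classes (Theorem 1). For $p=q=0$ they replace the bound of Li et al. by $\widetilde O(\min\{dLH^3,AL^2H^4\}/\varepsilon^2)$. They stay polynomial for all $p$ and $q$, and they need no cover of the state-action space.
- With few actions, exploration does not change the exponent $2+q$ of regression. The optimal dependence on the horizon changes form at $q=1$.
- We prove matching lower bounds (Theorem 3). In particular, the cross term $pq/2$ in the first exponent cannot be removed.

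| Result | Eluder dimension needed | Exponent of $1/\varepsilon$ |
|---|---|---|
| LPO (Li et al., 2023) | yes | $3$ if $p=q=0$; no bound if $p\ge1/2$ |
| GOLF (Jin et al., 2021), finite horizon | yes | $(2+p)(1+q)$ |
| MOC, no dependence on $A$ | yes | $(2+p)(1+q/2)$, optimal |
| MOC, linear in $A$ | no | $2+q$, optimal |

The improvement is statistical. MOC searches over covers of the class and acts greedily, so it is not a policy gradient method. We claim neither computational efficiency nor the switching and misspecification guarantees of LPO. The lower bounds apply to all algorithms.

**Related Work.** For policy optimization with general critics, Liu et al. (2023) obtained $\varepsilon^{-3}$ and Tan et al. (2025) obtained $\varepsilon^{-2}$, in finite-horizon problems of bounded dimension. Value-based methods for closed classes were studied by Wang et al. (2020). Agarwal et al. (2023) and Zhao et al. (2024) reached a leading regret term that is optimal for linear MDPs. The case $p=q=0$ of our first bound is a discounted counterpart of their results. We borrow their idea of controlling variances by the gap between optimistic and pessimistic values.

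The closest scale-sensitive results are those of Jin et al. (2021). With per-step accuracy $\zeta$ and dimension $D$, their algorithm GOLF needs the entropy at scale $\zeta^2/D$. Their analysis of OLIVE needs only scale $\zeta/\sqrt D$, but pays the square of a distributional dimension. Our global mode uses the optimism rule of GOLF. Its counting argument adapts that of Xie et al. (2023), who assume a coverability condition; we derive an approximate, scale-dependent version from closedness.

Nonparametric rates for RL have been studied for special geometries, including metric spaces (Song and Sun, 2019), kernels (Yang et al., 2020; Vakili, 2024) and smooth MDPs (Maran et al., 2024). For general classes, the exponent $2+q$ is known in regression (Yang and Barron, 1999) and in contextual bandits (Foster and Rakhlin, 2020).

We also use several known tools:

- testing by betting (Waudby-Smith and Ramdas, 2024; see arXiv:2507.12584 for regression);
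- the total variance argument (Azar et al., 2013);
- the bucket argument of Russo and Van Roy (2013);
- the comparison of eigenvalues with entropy numbers (Carl and Triebel, 1980);
- high-probability soft covering (Cuff, 2016).

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|g\|_I^2=\sum_{z\in I}g(z)^2$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide constants depending on $p,q$ and powers of logarithms of the parameters. They never hide the entropy. All functions are measurable.

## 2 Preliminaries

**Markov Decision Process.** The MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ has an arbitrary state space, $A<\infty$ actions and a start state $s_0$. The kernel $P$ and the reward $r:\mathcal S\times\mathcal A\to[0,1]$ are unknown. We take $\gamma\ge1/2$ and set $H=1/(1-\gamma)$. The discounted value functions are $V^\pi$, $V^*$ and $Q^*$.

A *sample* is one transition. The learner may restart from $s_0$ at any time. A policy $\pi$ is $\varepsilon$-optimal if $V^*(s_0)-V^\pi(s_0)\le\varepsilon$, so that it competes with every comparator. Throughout,

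$$
0<\varepsilon\le1,\qquad \zeta=\varepsilon/H^2 .
$$

**Critics and Backups.** The learner knows a class $\mathcal F$ of functions of $z=(s,a)$. Put $V_f(s)=\max_af(s,a)$ and $\mathcal Tv=r+\gamma Pv$. The variance of a backup can be expressed through other backups:

$$
\sigma^2[v](z):=\operatorname{Var}_{s'\sim P(\cdot|z)}\big(\gamma v(s')\big)=\gamma(\mathcal Tv^2-\mathcal T0)(z)-(\mathcal Tv-\mathcal T0)^2(z).\tag{1}
$$

**Normalization.** In Section 3 and in the appendices, rewards, values and critics are divided by $H$. Then $r\in[0,1/H]$, values lie in $[0,1]$, and the target accuracy is $H\zeta$. We let $\mathcal F_0$ be the set of $[0,1]$-valued members of the normalized class.

## 3 Algorithms

**Algorithm 1: MOC**

1. **Input:** class $\mathcal F$, number of episodes $K$, mode (local or global). Set $\mathcal F_1=\mathcal C_{\theta_{\min}}$.
2. For $k=1,\dots,K$:
   - In local mode, set $\mathcal G_k=\mathcal F_k$. In global mode, set $\mathcal G_k=\{f_k\}$, where $f_k\in\arg\max_{f\in\mathcal F_k}V_f(s_0)$.
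   - Let $\pi_k(s)\in\arg\max_a\max_{f\in\mathcal G_k}f(s,a)$.
   - Run $\pi_k$ from $s_0$ for $n$ steps and store the transitions $(z_t,r_t,s'_t)$.
   - Let $\mathcal F_{k+1}$ consist of the members of $\mathcal F_k$ that pass Algorithm 2. If there are none, keep $\mathcal F_k$.
3. **Output:** $\widehat\pi=\pi_k$ for a uniformly random $k\in[K]$.

**Algorithm 2: Multiscale Test**

1. **Input:** a critic $f$ and all stored transitions.
2. For all $\theta\le\lambda$ in $\Theta$ and all $g_0,g_1,g_2\in\mathcal C_\theta$, put $g=[f]_\theta$ and
$$
\chi=\operatorname{sign}(g-g_1)\cdot\mathbf 1\big\{|g-g_1|>\theta/2,\ \ \gamma(g_2-g_0)-(g_1-g_0)^2\le2\lambda\big\},
$$
$$
X_t=\chi(z_t)\big(g(z_t)-r_t-\gamma V_g(s'_t)\big)-|\chi(z_t)|\frac\theta8,\qquad W=\prod_t\Big(1+\frac{\theta}{64\lambda}X_t\Big).
$$
3. The critic **passes** if $W\le e^{\beta_\theta}$ in every case.

### 3.1 Overview of the Algorithm

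The outer loop acts optimistically among the surviving critics. The inner loop removes critics that the data refute.

Let $J$ be the least positive integer with $J^22^{-J}\le\zeta/200$. Set

$$
\zeta_0=2^{-J},\qquad n=\lceil HJ\rceil,\qquad T=Kn .
$$

Thus $\zeta_0=\widetilde\Omega(\zeta)$. The set of scales is $\Theta=\{1,\frac12,\frac14,\dots,\theta_{\min}\}$. In global mode, $\theta_{\min}=\zeta_0$. In local mode, $\theta_{\min}$ is the largest power of two that is at most $\zeta_0/\sqrt{2D(\zeta_0)}$, where $D(\cdot)$ is the eluder profile of Section 4.

For $\theta\in\Theta$, let $\mathcal C_\theta\subseteq\mathcal F_0$ be a smallest $(\theta/32)$-cover of $\mathcal F_0$ in the sup norm. Let $[f]_\theta$ be a fixed nearest point to $f$ in it. The thresholds are

$$
\beta_\theta=\ln\big(3|\Theta|^2|\mathcal C_\theta|^3/\zeta_0\big).
$$

### 3.2 Outer Loop

Local mode is optimistic at every state. This yields one variance bound that is valid for all later critics, as the eluder argument requires. Global mode follows a single critic for a whole episode, which lets us dispense with the eluder dimension.

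### 3.3 Inner Loop

The functions $g_0,g_1,g_2$ are guesses for $\mathcal T0$, $\mathcal TV_g$ and $\mathcal TV_g^2$. By (1), a correct guess bets on the sign of the residual wherever the residual is large and the variance is small.

Each bet pays a fee of $\theta/8$, which absorbs the error of rounding $f$ to $\mathcal C_\theta$. Rounding errors therefore do not accumulate over time, and the test at scale $\theta$ pays only for the entropy at that scale.

## 4 Theoretical Guarantee

**Definition 1** (Eluder dimension; Russo and Van Roy, 2013). A point $z$ is *$x$-independent* of a set $I$ if some $\Delta\in\mathcal F-\mathcal F$ satisfies $\|\Delta\|_I\le x<|\Delta(z)|$. An *$x$-eluder sequence* is one in which each point is $x$-independent of the earlier points. The dimension $\dim_E(\mathcal F,x)$ is the greatest length of an $x'$-eluder sequence with $x'\ge x$.

**Assumption 1** (Covering). For each $x>0$, the smallest size $\mathcal N(\mathcal F,x)$ of a sup-norm $x$-cover of $\mathcal F$ is finite.

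**Assumption 2** (Closedness). $\mathcal Tv\in\mathcal F$ for every $v:\mathcal S\to[0,H]$.

**Remark.** Both follow from the assumptions of Li et al., whose analysis takes the range bound in the closedness condition to be at least $H$.

Define the *entropy profile* and the *eluder profile* by

$$
\ell(x)=\max\{1,\ln\mathcal N(\mathcal F,xH)\},\qquad D(x)=\max\{1,\dim_E(\mathcal F,xH)\}.
$$

**Theorem 1** (Main Result: Sample Complexity of MOC). *Let Assumptions 1 and 2 hold, and put $c_0=1/256$. Run MOC $\lceil\log_2(2/\delta)\rceil$ times with a suitable $K$, and keep the output with the best Monte Carlo value estimate. This policy is $\varepsilon$-optimal with probability at least $1-\delta$. The total number of samples is as follows.*

*(a) In local mode,*
$$
\widetilde O\left(\frac{1}{H\zeta^2}\,D(\zeta_0)\ \ell\Big(\frac{c_0\zeta_0}{\sqrt{D(\zeta_0)}}\Big)\right).
$$

*(b) In global mode,*
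$$
\widetilde O\left(\frac{A}{\zeta^2}\ \sup_{\zeta_0\le\rho\le1}\ \frac{\ell(c_0\zeta_0/\rho)}{1+H\rho}\int_{c_0\rho}^1\ell(x)\,dx\right).
$$

We specialize to polynomial growth. For $d,L\ge1$ and all $x\in(0,1]$, consider the conditions

$$
\ell(x)\le Lx^{-q}\ln(e/x),\tag{2}
$$
$$
D(x)\le dx^{-p}\ln(e/x).\tag{3}
$$

Write

$$
T_{\mathrm E}=\frac{L\,d^{1+q/2}}{H}\,\zeta^{-(2+p)(2+q)/2},\qquad T_{\mathrm A}=\frac{AL^2}{H^{\min\{q,1\}}}\,\zeta^{-(2+q)}.
$$

**Corollary 2.** *Under Assumption 2 and (2), $\widetilde O(T_{\mathrm A})$ samples suffice. If (3) also holds, $\widetilde O(\min\{T_{\mathrm E},T_{\mathrm A}\})$ samples suffice.*

**Remark.** Consider infinitely wide networks $z\mapsto H\int\max\{0,w^\top\phi(z)\}\,d\mu(w)$, where $w$ and $\phi(z)$ lie in the unit ball of $\mathbb R^m$ and $\mu$ has total variation at most $R$. The standard argument of sampling $O(R^2/x^2)$ neurons gives (2) with $q=2$ and $L=\widetilde O(mR^2)$. If this class is closed, $\widetilde O(Am^2R^4H^7/\varepsilon^4)$ samples suffice, even though its eluder dimension can be exponential in $m$.

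**Theorem 3** (Lower Bound). *Fix $p\ge q\ge0$. There are $c,C>0$, depending only on $p$ and $q$, with the following property. Suppose that*
$$
A\ge2,\quad d\ge L\ge C,\quad H\ge\log_2L,\quad \varepsilon\le c,\quad L(H/\varepsilon)^q\ge C\ln^2(ALH/\varepsilon).
$$
*Let $b$ be an integer in $[1,H/\log_2L]$, and put $\theta=480\,b\,\zeta\log_2L$. Then there is a class $\mathcal F$ satisfying (2) and (3), and a family of finite MDPs with $A$ actions satisfying Assumption 2, such that every learner that uses at most*
$$
c\,\frac{L\theta^{-q}}{H\zeta^2}\,\min\Big\{ALb,\ (d\theta^{-p})^{1+q/2}\Big\}
$$
*samples fails to be $\varepsilon$-optimal with probability at least $1/2$ on some MDP of the family.*

**Corollary 4.** *Under the side conditions of Theorem 3, the following hold up to logarithms.*

1. *$T_{\mathrm A}$ is the minimax sample complexity under (2).*
2. *$T_{\mathrm E}$ is the minimax sample complexity under (2) and (3) when $AL\ge(d\zeta^{-p})^{1+q/2}$.*
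3. *For every $A$, $\min\{T_{\mathrm E},T_{\mathrm A}\}$ is the minimax sample complexity under (2) and (3) if $q\ge1$ or $p=q=0$. In the remaining cases it is within a factor $H^{1-q}$ of it.*

*Proof.* The choice $b=1$ gives $\widetilde\Omega(\min\{T_{\mathrm E},H^{\min\{q,1\}-1}T_{\mathrm A}\})$. This proves item 2, and item 3 except for $p=q=0$. That case follows from $b=\lfloor H/\log_2L\rfloor$. For item 1, take $p=q$ and $d=ALH$. Use the first choice of $b$ if $q\ge1$ and the second if $q<1$. ∎

## 5 Conclusion

Testing critics at every resolution gives optimal sample complexity for closed classes of any polynomial entropy. With few actions the entropy alone determines the rate. With many actions, the eluder dimension enters twice: as a factor, and through the scale at which the entropy is measured.

For $q<1$ and intermediate $A$, a gap of at most $H^{1-q}$ remains. We also leave open whether a policy gradient method can attain these rates.

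## A Main Analysis

### A.1 Proof Setup

We use normalized units, so $\mathcal Tv\in\mathcal F_0$ for every $v:\mathcal S\to[0,1]$. Take a $(\theta/64)$-cover of $\mathcal F$ and choose one member of $\mathcal F_0$ in each ball that contains one. This shows that $\ln|\mathcal C_\theta|\le\ell(\theta/64)$, and hence $\beta_\theta=\widetilde O(\ell(\theta/64))$.

Let $\Lambda$ be the least power of two that is at least $1/(H\zeta_0)$. The choice of $J$ gives

$$
\gamma^n\le\zeta_0,\qquad H^2J^2\zeta_0\le\frac1{200},\qquad n\le2HJ\le\frac1{H\zeta_0}\le\Lambda\le\frac2{H\zeta_0}.\tag{4}
$$

For $f\in\mathcal F_0$, define

$$
e_f=f-\mathcal TV_f,\qquad\sigma_f^2=\sigma^2[V_f],\qquad B_f(\theta,\lambda)=\{z:|e_f(z)|>\theta,\ \sigma_f^2(z)\le\lambda\}.
$$

For episode $k$, define

$$
V_k=\max_{f\in\mathcal G_k}V_f,\qquad G_k=V_k-\min_{f\in\mathcal G_k}V_f,\qquad e_k=\max_{f\in\mathcal G_k}|e_f|,\qquad w_k=\min\{1,\ 2\sigma^2[V_k]+2\gamma PG_k\}.
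$$

For $f\in\mathcal G_k$ we have $0\le V_k-V_f\le G_k\le1$. Since $\sigma_f^2\le2\sigma^2[V_k]+2\sigma^2[V_k-V_f]$,

$$
\sigma_f^2\le w_k\quad\text{for all }f\in\mathcal G_k.\tag{5}
$$

Steps are indexed by $t=(k,h)$ with $0\le h<n$. For functions $u_k$, write

$$
\langle u\rangle=\frac1{KH}\,\mathbb E\sum_{k,h}\gamma^hu_k(z_{k,h}).
$$

For $\theta\in\{2^{-1},\dots,2^{-J}\}$, let $\lambda_\theta=\min\{1,\Lambda\theta\}$. Let $m_\theta$ be the number of steps with $e_k(z_t)>\theta$ and $w_k(z_t)\le\lambda_\theta$.

### A.2 Proof Sketch

Lemma A.1 bounds both the suboptimality and the average variance in terms of $\langle e\rangle$. Steps of high variance are therefore rare, and Lemma A.2 reduces the theorem to bounding the counts $m_\theta$.

Lemma B.1 shows that the data seldom fall in $B_f(\theta,\lambda)$ when $f$ survives. Appendix C converts this into bounds on $m_\theta$. It uses the eluder dimension in local mode and a dominating measure in global mode.

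### A.3 Analysis of MOC

**Lemma A.1** (Suboptimality and variance).
$$
\mathbb E\big[V^*(s_0)-V^{\widehat\pi}(s_0)\big]\le3\zeta_0+H\langle e\rangle,\qquad\langle w\rangle\le8/H+8n\langle e\rangle .
$$

*Proof.* Let $z=(s,\pi_k(s))$. Some $f\in\mathcal G_k$ has $V_k(s)=f(z)$, and every $f\in\mathcal G_k$ has $V_f(s)\ge f(z)$. Since $\mathcal T$ is monotone,

$$
V_k(s)\le\mathcal TV_k(z)+e_k(z),\qquad G_k(s)\le\gamma PG_k(z)+2e_k(z).\tag{6}
$$

Unrolling the first inequality gives

$$
\mathbb E[V_k(s_0)-V^{\pi_k}(s_0)]\le\gamma^n+\mathbb E\sum_h\gamma^he_k(z_{k,h}).
$$

By Lemma B.1, $V_k(s_0)\ge V^*(s_0)-\zeta_0$ with probability at least $1-\zeta_0$. Averaging over $k$ proves the first claim.

Next, (6) gives $V_k(s)^2-(\gamma PV_k(z))^2\le2(1/H+e_k(z))$. Hence

$$
\sigma^2[V_k](z)\le\gamma PV_k^2(z)-V_k(s)^2+2/H+2e_k(z).
$$

In the expected discounted sum over an episode, the first two terms telescope to at most $1$. So $\langle\sigma^2[V]\rangle\le3/H+2\langle e\rangle$.

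Unrolling the second inequality of (6) gives, for each $h<n$,

$$
\mathbb E\,\gamma^{h+1}PG_k(z_{k,h})\le\gamma^n+2\,\mathbb E\sum_{h'<n}\gamma^{h'}e_k(z_{k,h'}).
$$

As $n\gamma^n\le1$, we get $\langle\gamma PG\rangle\le1/H+2n\langle e\rangle$. The two estimates prove the second claim. ∎

**Lemma A.2** (Reduction to counting). *If $\mathbb E\,m_\theta\le4T\zeta_0/\theta$ for all $\theta\in\{2^{-1},\dots,2^{-J}\}$, then $\mathbb E[V^*(s_0)-V^{\widehat\pi}(s_0)]\le H\zeta/4$.*

*Proof.* For $e,w\in[0,1]$ we have $e\le\zeta_0+\sum_\theta\theta\,\mathbf 1\{e>\theta\}$ and $\theta\,\mathbf 1\{w>\lambda_\theta\}\le w/\Lambda$. Therefore

$$
\langle e\rangle\le\zeta_0+\frac J\Lambda\langle w\rangle+\sum_\theta\frac{\theta\,\mathbb E\,m_\theta}{KH}\le\zeta_0+8J\zeta_0+16H^2J^2\zeta_0\langle e\rangle+8J^2\zeta_0 .
$$

By (4), the coefficient of $\langle e\rangle$ on the right is below $1/2$. Thus $\langle e\rangle\le34J^2\zeta_0$. Lemma A.1 now bounds the expected suboptimality by $37HJ^2\zeta_0\le H\zeta/4$. ∎

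**Proof of Theorem 1.** Lemma C.1 (local mode) and Lemma C.3 (global mode) verify the hypothesis of Lemma A.2 with $T$ of the stated order. By Markov's inequality, one run is $\varepsilon/2$-optimal in the original units with probability at least $1/2$. So some run is $\varepsilon/2$-optimal with probability at least $1-\delta/2$.

By Hoeffding's inequality, $\widetilde O(H^2/\varepsilon^2)$ episodes of length $n$ estimate the values of all outputs within $\varepsilon/4$, with probability at least $1-\delta/2$. This costs $\widetilde O(1/(H\zeta^2))$ samples, which both bounds absorb. ∎

**Proof of Corollary 2.** Bound (a) is $\widetilde O\big((d\zeta^{-p})^{1+q/2}L\zeta^{-2-q}/H\big)=\widetilde O(T_{\mathrm E})$.

For (b), put $\bar q=\min\{q,1\}$. The integral is $\widetilde O(L\rho^{\bar q-q})$, and $\ell(c_0\zeta_0/\rho)=\widetilde O(L\rho^q\zeta^{-q})$. It remains to note that $\rho^{\bar q}/(1+H\rho)\le H^{-\bar q}$. ∎

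## B Analysis of the Multiscale Test

Let $\mu_t$ be the conditional law of $z_t$ just before its state is drawn. At the first step of episode $k$, it is the point mass at $(s_0,\pi_k(s_0))$. At later steps, it is the law of $(s,\pi_k(s))$ with $s\sim P(\cdot|z_{t-1})$. Put

$$
N(\theta,\lambda)=2^{12}\beta_\theta\lambda/\theta^2 .
$$

**Lemma B.1** (Surviving critics). *There is an event $\mathcal E$ of probability at least $1-\zeta_0$ on which the following hold.*

1. *The critic $f^\circ=[Q^*]_{\theta_{\min}}$ passes every test.*
2. *For all $k$, all $f\in\mathcal F_k$ and all $\theta\le\lambda$ in $\Theta$, both $\sum_t\mathbf 1\{z_t\in B_f(\theta,\lambda)\}$ and $\sum_t\mu_t(B_f(\theta,\lambda))$ are at most $N(\theta,\lambda)$. The sums run over the episodes before $k$.*

*Proof.* We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^\beta$ with probability at most $e^{-\beta}$. Fix $\theta\le\lambda$, and put $x=\theta/32$ and $\eta=\theta/(64\lambda)$.

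*The critic $f^\circ$ passes.* For $g=[f^\circ]_\theta$ we have $\|g-Q^*\|_\infty\le2x$, so $\|e_g\|_\infty\le\theta/8$. For any $g_0,g_1,g_2$, the mean of $X_t$ given the history up to $z_t$ is therefore nonpositive. So $W$ is a supermartingale. We include in $\mathcal E$ the event that these $|\mathcal C_\theta|^3$ processes never exceed $e^{\beta_\theta}$.

*The correct bet.* For each $g\in\mathcal C_\theta$, let $g_0,g_1,g_2$ be the roundings of $\mathcal T0$, $\mathcal TV_g$ and $\mathcal TV_g^2$ at scale $\theta$. Let $S_g$ be the support of the resulting $\chi$. The function $g-g_1$ is within $x$ of $e_g$. By (1), the variance expression in $\chi$ is within $6x$ of $\sigma_g^2$.

If $[f]_\theta=g$, then $|e_f-e_g|\le2x$ and $|\sigma_f^2-\sigma_g^2|\le x$. Since $\theta-3x>\theta/2$ and $\lambda+7x\le2\lambda$, it follows that $B_f(\theta,\lambda)\subseteq S_g$.

When $z_t\in S_g$, the variable $X_t$ has conditional mean $\bar X\in[\theta/4,1]$ and conditional variance at most $3\lambda$. Using $1/(1+y)\le1-y+2y^2$ for $y\ge-1/2$, we get

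$$
\mathbb E\Big[\frac1{1+\eta X_t}\,\Big|\,\text{history up to }z_t\Big]\le1-\eta\bar X+2\eta^2(3\lambda+\bar X^2)\le1-\frac{\eta\bar X}2\le\exp\Big(-\frac{\theta^2}{512\lambda}\Big).
$$

Outside $S_g$ we have $X_t=0$. Let $U$ be the running number of visits to $S_g$. Then $W^{-1}\exp(\theta^2U/(512\lambda))$ is a supermartingale. The process $\exp(\frac12\sum_t\mu_t(S_g)-U)$ is also a supermartingale, for the filtration that defines $\mu_t$, because $1-e^{-1}\ge1/2$. We include in $\mathcal E$ the event that neither process ever exceeds $e^{\beta_\theta}$, for any $g$.

A union bound over all processes and all pairs $(\theta,\lambda)$ gives $\Pr(\mathcal E)\ge1-\zeta_0$. On $\mathcal E$, item 1 holds, so every $f\in\mathcal F_k$ has passed all earlier tests. For $g=[f]_\theta$ this means $W\le e^{\beta_\theta}$. Hence $U\le2^{10}\beta_\theta\lambda/\theta^2$ and $\sum_t\mu_t(S_g)\le2U+2\beta_\theta$. ∎

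## C The Number of Large Residuals

### C.1 Local Mode

**Lemma C.1.** *In local mode, let $D=D(\zeta_0)$ and $\beta=\max_\theta\beta_\theta$. The hypothesis of Lemma A.2 holds if $T\ge2^{16}D|\Theta|\beta\Lambda/\zeta_0$.*

By (4) and $\theta_{\min}/64\ge c_0\zeta_0/\sqrt D$, this threshold has the order stated in Theorem 1(a).

*Proof.* Fix $\theta$, put $\lambda=\lambda_\theta$, and work on $\mathcal E$. For each step $t=(k,h)$ counted by $m_\theta$, choose $f_t\in\mathcal F_k$ with $|e_{f_t}(z_t)|>\theta$.

Process these steps in order. Put $t$ in the first bucket $I$ with $\sum_{i\in I}e_{f_t}(z_i)^2\le\theta^2$, opening a new bucket if necessary. Since $e_{f_t}\in\mathcal F-\mathcal F$, each bucket is a $\theta$-eluder sequence and has at most $D$ elements.

Consider the step $t$ that opened the last bucket, and put $f=f_t$. At that moment, at least $m_\theta/D-n$ buckets refused $t$ and contained only steps of earlier episodes. For each step $i$ in those buckets, $f$ was a survivor at time $i$. So (5) gives $\sigma_f^2(z_i)\le\lambda$.

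Each of those buckets has $\sum_i\min\{e_f(z_i)^2,\theta^2\}\ge\theta^2$. The terms with $|e_f(z_i)|\le\theta_{\min}$ contribute at most $D\theta_{\min}^2\le\theta^2/2$. Every other term is at most

$$
\sum_{\vartheta\in\Theta,\ \vartheta<\theta}4\vartheta^2\,\mathbf 1\{z_i\in B_f(\vartheta,\lambda)\}.
$$

Summing over the buckets and applying Lemma B.1,

$$
\Big(\frac{m_\theta}D-n\Big)\frac{\theta^2}2\le\sum_{\vartheta<\theta}4\vartheta^2N(\vartheta,\lambda)\le2^{14}|\Theta|\beta\lambda .
$$

Since $\lambda\le\Lambda\theta$ and $n\le\Lambda$, we obtain $m_\theta\le2^{16}D|\Theta|\beta\Lambda/\theta\le T\zeta_0/\theta$. The complement of $\mathcal E$ adds at most $T\zeta_0$ to the expectation. ∎

### C.2 Global Mode

**Lemma C.2** (Dominating measure). *For each $\rho\in(0,1]$ there is a measure $\nu$ on $\mathcal S$ such that*
$$
\nu(\mathcal S)\le2\int_{\rho/2}^1\ell(x/22)\,dx\qquad\text{and}\qquad\big(P(\cdot|z)-\nu\big)^+(\mathcal S)\le\rho\ \text{ for all }z .
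$$

*Proof.* Start with $\nu=0$. While some $z$ violates the second inequality, replace $\nu$ by $\max\{\nu,P(\cdot|z)\}$. After points $z_1,\dots,z_m$ have been chosen, $\nu(\mathcal S)\ge m\rho$.

Partition $\mathcal S$ into sets $S_j$ on which $P(\cdot|z_j)$ attains the maximum. The matrix $M_{ij}=P(S_j|z_i)$ is stochastic, and $\operatorname{tr}M=\nu(\mathcal S)$.

We claim that $M$ has at most $\ell(x)$ eigenvalues of modulus greater than $22x$. For $y\in[-1,1]^m$, let $v=\sum_j\frac{1+y_j}2\mathbf 1_{S_j}$. Then

$$
(My)_i=\frac2\gamma(\mathcal Tv-r)(z_i)-1 .
$$

By closedness and $\gamma\ge1/2$, the set $M[-1,1]^m$ is covered by $e^{\ell(x)}$ cubes of radius $4x$.

Let $E$ be the real invariant subspace belonging to the eigenvalues in the claim, and let $B=E\cap[-1,1]^m$. Then $MB$ is covered by $e^{\ell(x)}$ translates of $8xB$ inside $E$. Comparing volumes gives $(22x)^{\dim E}\le e^{\ell(x)}(8x)^{\dim E}$. As $22/8>e$, the claim follows.

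All eigenvalues have modulus at most $1$. Hence

$$
\nu(\mathcal S)\le\int_0^1\#\{\text{eigenvalues of modulus}>x\}\,dx\le\frac{m\rho}2+\int_{\rho/2}^1\ell(x/22)\,dx .
$$

Since $m\rho\le\nu(\mathcal S)$, this proves the bound on the mass. It also shows that the procedure stops. ∎

**Lemma C.3.** *In global mode, the hypothesis of Lemma A.2 holds if, for every $\theta\in\{2^{-1},\dots,2^{-J}\}$ and with $\rho=\zeta_0/\theta$,*
$$
T\ge\frac{92\,A\,N(\theta,\lambda_\theta)}{\rho^2}\int_{c_0\rho}^1\ell(x)\,dx .
$$

Here $N(\theta,\lambda_\theta)/\rho^2=2^{12}\beta_\theta\lambda_\theta/\zeta_0^2$, and $\lambda_\theta\le3/(1+H\rho)$ by (4). So the threshold has the order stated in Theorem 1(b).

*Proof.* Fix $\theta$, and put $N=N(\theta,\lambda_\theta)$ and $B_k=B_{f_k}(\theta,\lambda_\theta)$. By (5), $\mathbb E\,m_\theta\le\mathbb E\sum_{k,h}\mu_{k,h}(B_k)$.

Take $\nu$ from Lemma C.2. Let $\bar\nu$ be the product of $\nu+\delta_{s_0}$ with counting measure on $\mathcal A$. Its mass satisfies $\|\bar\nu\|\le46A\int_{c_0\rho}^1\ell$. Each $\mu_{k,h}$ is the sum of a measure of mass at most $\rho$ and a measure with density $p_{k,h}\in[0,1]$ with respect to $\bar\nu$.

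Let $\Sigma_k=\sum_{j<k}\sum_hp_{j,h}$. On $\mathcal E$, Lemma B.1 gives $\int_{B_k}\Sigma_k\,d\bar\nu\le N$. Split according to whether $\Sigma_k\le N/\rho$:

$$
\sum_{k,h}\int_{B_k}p_{k,h}\,d\bar\nu\le\int\sum_{k,h}p_{k,h}\mathbf 1\{\Sigma_k\le N/\rho\}\,d\bar\nu+\sum_{k,h}\frac\rho N\int_{B_k}\Sigma_k\,d\bar\nu\le\|\bar\nu\|\Big(\frac N\rho+n\Big)+\rho T .
$$

By (4), $n\rho\le1/\theta\le N$. So the right side is at most $2\rho T$. The discarded mass contributes at most $\rho T$, and the complement of $\mathcal E$ contributes at most $\zeta_0T\le\rho T$. Thus $\mathbb E\,m_\theta\le4\rho T$. ∎

## D Proof of the Lower Bound

Symbols introduced here are local to this appendix.

The learner must find one profitable cell among many, together with a sign pattern on it. Such a family ordinarily has a large eluder dimension. We add a faint perturbation that identifies the cell from exact function values, which makes the eluder dimension small. The perturbation has mean zero and high entropy, so noisy observations reveal it only slowly.

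### D.1 Construction

Let $c_1,c_2$ be small constants and $C_1$ a large one. Let $k$ be a power of two in $(c_1L/2,c_1L]$. Set

$$
\alpha=\frac{480\varepsilon}H,\quad\lambda=\frac{b\log_2L}H,\quad\theta=\lambda\alpha,\quad D_0=c_2d\theta^{-p},\quad\eta=\frac\alpha{\sqrt{D_0}},\quad\theta'=\lambda\eta,
$$
$$
m=kb(A-1),\qquad M=\lfloor e^{c_2L\theta^{-q}}\rfloor,\qquad M'=\lfloor e^{c_2L(\theta')^{-q}}\rfloor,
$$
$$
N=\Big\lfloor\frac{\min\{m\ln M,\ D_0\ln M'\}}{400\alpha^2}\Big\rfloor,\qquad R=\lceil C_1(NH)^2\rceil .
$$

We show that $NH/20$ samples do not suffice. Up to a constant, this is the quantity in Theorem 3.

Let $Y=[k]\times[b]\times[A-1]\times[R]$. Fixing the first three coordinates gives one of $m$ *cells*. We have $\ln|Y|=O(\ln(ALH/\varepsilon))$. So, for suitable $c$ and $C$, the hypotheses of the theorem imply

$$
\alpha\le\frac1{100},\qquad4\eta\le\frac\alpha{480},\qquad M'\ge M,\qquad\min\{D_0,N\}\ge\ln M\ge\ln^2|Y|.\tag{7}
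$$

**The code.** Each cell has $M$ *families*, and each family has $M'$ *members*. Let

$$
U_1=\{-1,1\},\qquad U_2=\{-2,2\},\qquad U_3=\{-3,4\}.
$$

Make the following choices independently.

- For each family $u$, the function $\omega_u$ has uniform signs on the cell of $u$ and is zero elsewhere.
- For each family $u$ and each $y\in Y$, the *kind* $\kappa_u(y)$ is uniform in $\{1,2,3\}$.
- Given the kinds, for each member of $u$ and each $y\in Y$, the value $\tau(y)$ is drawn from the mean-zero law on $U_{\kappa_u(y)}$.

The member defines the function $\xi=\alpha\omega_u+\eta\tau$. It satisfies $|\xi|\le2\alpha$.

**The MDP of $\xi$.** The actions are $0,\dots,A-1$.

- The state $s_0$ moves to the root of a binary tree with probability $1-\gamma$, and otherwise stays.
- The tree has $k$ leaves. Action $0$ moves left and the other actions move right. A move to leaf $i$ lands in a *context* $(i,j,l)$, where $(j,l)$ is uniform in $[b]\times[R]$.
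- In a context, action $0$ returns to the root. Action $a\ge1$, with $y=(i,j,a,l)$, leads to the absorbing state $o\in\{+1,-1\}$ with probability $\lambda(1+o\,\xi(y))/2$. With probability $1-\lambda$ it returns to the root.
- Before normalization, the reward is $1$ at $+1$, $0$ at $-1$, and $1/2$ elsewhere.

**The class.** The state-action pairs outside $Y$ fall into $2k+2$ groups, each with a common reward and transition law. Let $\mathcal F$ consist of the $[0,1]$-valued functions that are constant on each group and that equal $a_0+a_1\xi$ on $Y$, for some member $\xi$, some $a_0\in[0,1]$ and some $|a_1|\le\lambda/2$.

On $Y$, the backup $\mathcal Tv$ has this form with $a_1=\gamma\lambda(v(+1)-v(-1))/2$. So Assumption 2 holds in every MDP of the family.

### D.2 Properties of the Code

A *record* is a sequence of at most $N$ pairs $(y_t,o_t)\in Y\times\{\pm1\}$ with distinct $y_t$. For a record, put $\mathrm{LR}(\xi)=\prod_t(1+o_t\xi(y_t))$. Call a cell *light* if it contains at most $20N/m$ of the $y_t$.

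**Lemma D.1.** *With probability at least $0.8$, the code has the following properties.*

1. *Each $\omega_u$ equals $+1$ on at least a quarter of its cell. Distinct families satisfy $|\omega_u^\top\omega_{u'}|\le R/(2\cdot480^2H)$.*
2. *For every record and family $u$, the average of $\mathrm{LR}(\xi)$ over the members of $u$ is at least $0.9\,\mathrm{LR}(\alpha\omega_u)$.*
3. *For every record and light cell, the average of $\min\{\mathrm{LR}(\alpha\omega_u),M^{1/4}\}$ over the families of the cell is at least $0.9$.*

*Proof.* Item 1 follows from Hoeffding's inequality and a union bound, since $R\ge C_1H^2\ln M$ and $m\le M$.

Suppose that $Z_1,\dots,Z_M$ are i.i.d. and nonnegative, with $\mathbb EZ_i=1$ and $\mathbb EZ_i^2\le M^{1/8}$. Then $\mathbb E\min\{Z_i,M^{1/4}\}\ge1-M^{-1/8}\ge0.95$. By Hoeffding's inequality, the average of these truncated variables is below $0.9$ with probability at most $e^{-\sqrt M/200}$.

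For item 3, take $Z=\mathrm{LR}(\alpha\omega_u)$. Since the $y_t$ are distinct, its mean is $1$ and its second moment is at most $e^{20N\alpha^2/m}\le M^{1/8}$.

For item 2, condition on $\omega_u$ and $\kappa_u$, use $M'$ in place of $M$, and take $Z=\mathrm{LR}(\xi)/\mathrm{LR}(\alpha\omega_u)$. Its mean is $1$. Since $\mathbb E\tau(y)^2\le12$, its second moment is at most $e^{48N\eta^2}\le(M')^{1/8}$.

There are at most $(2|Y|+1)^N$ records and $mM$ families. By (7), $M\ge|Y|^{\ln|Y|}$, while $N\le|Y|$. So the union bound is below $0.1$. ∎

The next lemma will be used twice. Let $\mathcal U$ be a finite index set and let $j\in\{2,3\}$. Each $u\in\mathcal U$ has a fixed coloring $C_u:Y\to[9]$ and a random labeling $X_u:Y\to[j]$. All labels are independent, and each symbol has probability at least $1/3$.

Fix an integer $D'\ge1$. Call $u$ *regular* on $I\subseteq Y$ if, for every $u'\in\mathcal U$, the set $I$ contains $D'$ disjoint $j$-element sets on each of which:

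- $X_u$ is one-to-one and $C_u$ is constant;
- $(C_{u'},X_{u'})$ is constant, in case $u'\ne u$.

**Lemma D.2.** *There is $n_0=O(D'+\ln|\mathcal U|)$ such that, with probability at least $0.9$, every set $I$ of size $n_0$ has $O(\ln|Y|)$ irregular indices.*

*Proof.* Fix $I,u,u'$ and condition on all labelings except $X_u$. The constancy requirements hold on some subset of $I$ of size at least $n_0/243$. By the Chernoff bound, each symbol of $X_u$ occurs there at least $D'$ times, except with probability $e^{-c'n_0}$ for an absolute $c'>0$.

Suppose that $3w$ indices are irregular. Draw an arrow from each to one $u'$ for which it fails. Ignoring loops, a graph of out-degree at most one is 3-colorable. So there is a set $W$ of $w$ irregular indices with no arrow between distinct members of $W$.

For fixed $I$, $W$ and arrows, the $w$ failures are independent given the labelings outside $W$. The total probability is therefore at most $|Y|^{n_0}|\mathcal U|^{2w}e^{-c'n_0w}$. This is below $0.1$ when $c'n_0\ge4\ln|\mathcal U|$ and $w$ is a large multiple of $\ln|Y|$. ∎

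We apply Lemma D.2 in two ways, with $D'$ a large constant multiple of $D_0$.

- **Fine.** The indices are the members, $C=(\omega_u,\kappa_u)$, and $X$ is the sign of $\tau$. Here we condition on all $\omega_u$ and $\kappa_u$.
- **Coarse.** The indices are the families, $C=\omega_u$, and $X=\kappa_u$. Here we condition on all $\omega_u$.

Fix a code that satisfies both conclusions and Lemma D.1.

### D.3 Complexity of the Class

**Lemma D.3.** *The class $\mathcal F$ satisfies (2) and (3).*

*Proof.* *Entropy.* We have $|a_1\xi|\le\theta$ and $|a_1\eta\tau|\le2\theta'$. Discretizing the $2k+4$ real parameters gives

$$
\ell(x)\le O(k)\ln(e/x)+\ln(mM)\,\mathbf 1\{x<4\theta\}+\ln M'\,\mathbf 1\{x<8\theta'\}.
$$

This implies (2) when $c_1$ and $c_2$ are small.

*Eluder dimension.* An eluder sequence meets each group outside $Y$ at most once, and its subsequence in $Y$ is again an eluder sequence. So consider an $x$-eluder sequence $y_1,y_2,\dots$ in $Y$. Its points are distinct, and its witnesses have the form

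$$
\Delta=a_0+a_1\xi+a_2\xi',\qquad|a_1|,|a_2|\le\lambda/2 .
$$

If $x\ge8\theta$, a witness varies by at most $x/2$ over $Y$. It then exceeds $x/2$ in modulus at every earlier point, so the sequence has length at most $4$.

Otherwise, use the fine indexing if $x<16\theta'$ and the coarse indexing if $x\ge16\theta'$. Let $I$ be the first $n_0$ points, assuming that the sequence is longer than $n_0$. We claim that each witness can be written as

$$
\Delta=a_0+\sum_{u\in U}\phi_u+\psi,\qquad|U|\le2,\qquad\|\psi\|_\infty\le x/4,\tag{8}
$$

where $\phi_u$ is a function of $(C_u,X_u)$, and $\|\phi_u\|_\infty\le\|\Delta\|_I/16$ whenever $u$ is regular on $I$.

In the fine case, take $\psi=0$ and the terms $a_1\xi$ and $a_2\xi'$. If the two members coincide, merge them and set $a_2=0$. Suppose that $\xi$ is regular. On each of its $D'$ pairs, $\Delta$ varies by at least $2\eta|a_1|$. So $\|\Delta\|_I\ge\sqrt{2D'}\,\eta|a_1|\ge32\alpha|a_1|$, as required.

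In the coarse case, take $\psi=\eta(a_1\tau+a_2\tau')$, which is at most $4\theta'\le x/4$ in modulus. The terms are $\alpha a_1\omega_u$ and $\alpha a_2\omega_{u'}$, merged if $u=u'$. Suppose that $u$ is regular, and consider one of its $D'$ triples.

- If $u'\ne u$, then $\xi'$ takes at most two values on the triple, while $\xi$ takes three values at least $\eta$ apart. So $\Delta$ varies by at least $\eta|a_1|$.
- If $u'=u$, then on the triple $\Delta$ is a constant plus $\eta(a_1\tau+a_2\tau')$, with $\tau,\tau'\in U_1\times U_2\times U_3$. On this product set, the ratio $(\tau_3-\tau_1)/(\tau_2-\tau_1)$ takes the eight distinct values $-5,-4,-1,-\frac23,\frac43,\frac53,2,3$. Hence either $\tau=\tau'$, or $\mathbf 1,\tau,\tau'$ are linearly independent. In both cases the norm of $\Delta$ on the triple is $\Omega(\eta|a_1+a_2|)$.

Since $\sqrt{D'}\,\eta$ is a large multiple of $\alpha$, summing over the triples proves the claim.

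Give each $t>n_0$ a *type*. It consists of the irregular indices in the decomposition (8) of the witness $\Delta_t$, together with their values $(C_u,X_u)(y_t)$. There are $O(\ln^2|Y|)$ types.

Suppose that some type occurs 17 times, the last time at $t$. One of the 16 earlier occurrences $s$ has $|\Delta_t(y_s)|\le x/4$. The irregular terms of $\Delta_t$ agree at $y_s$ and $y_t$. Therefore

$$
|\Delta_t(y_t)|\le\frac x4+4\cdot\frac x{16}+2\cdot\frac x4=x,
$$

which is a contradiction.

So the length is at most $n_0+O(\ln^2|Y|)$. By (7), this is $O(D_0)$ when $16\theta'\le x<8\theta$, and $O(D_0+\ln M')$ when $x<16\theta'$. Since $d\ge L$ and $p\ge q$, both quantities are at most $dx^{-p}/2$ for small $c_2$. Also $2k+6\le d/2$ for small $c_1$. This proves (3). ∎

### D.4 Proof of Theorem 3

*One policy succeeds for few families.* For any policy $\pi$, possibly randomized and history-dependent, let

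$$
P^\pi(y)=\sum_t\gamma^t\Pr(\text{absorption occurs at time }t\text{ through }y).
$$

This does not depend on $\xi$, and

$$
V^\pi(s_0)=\tfrac12+\tfrac12\,\xi^\top P^\pi .
$$

The entries of $P^\pi$ sum to at most $1$. Each is at most $H/R$, because the index $l$ is uniform. Hence $\|P^\pi\|_2^2\le H/R$.

Let $\xi$ belong to family $u$. Consider the policy that walks to the leaf of the cell of $u$, takes the action of that cell when $\omega_u(y)=1$, and takes action $0$ in all other contexts. One cycle from the root lasts $h=1+\log_2k\le\log_2L$ steps. It ends in absorption with probability $\pi_0\ge\lambda/(4b)\ge h/(4H)$. Since $\gamma^h\ge\gamma^H\ge1/4$, the total mass of $P^\pi$ is

$$
\frac\gamma{1+\gamma}\cdot\frac{\pi_0\gamma^h}{1-(1-\pi_0)\gamma^h}\ge\frac13\cdot\frac{\pi_0/4}{h/H+\pi_0}\ge\frac1{60}.
$$

This policy has $\xi^\top P^\pi\ge\alpha/120$. So every $\varepsilon$-optimal policy has $\xi^\top P^\pi\ge\alpha/240$. By (7), it then has $\omega_u^\top P^\pi\ge1/480$.

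Suppose that one policy satisfies the last inequality for $Q$ families. By the Cauchy–Schwarz inequality and Lemma D.1(1),

$$
\frac{Q^2}{480^2}\le\frac HR\Big(QR+\frac{Q^2R}{2\cdot480^2H}\Big).
$$

Thus $Q\le2\cdot480^2H\le0.1M^{3/4}$, where the last step uses (7).

*Change of measure.* Run a learner with budget $T\le NH/20$ in the MDP with $\xi=0$, and list its absorptions $(y_t,o_t)$.

Each absorption needs its own passage from $s_0$ to the root, so the expected number of absorptions is at most $T/H$. Some index $l$ is drawn twice with probability at most $T^2/(2R)\le1/20$. Hence the list is a record with probability at least $0.9$. For any record, at least $95\%$ of the cells are light.

The likelihood ratio of the whole interaction under $\xi$ against $0$ is $\mathrm{LR}(\xi)$. So the failure probability, averaged over all members, equals

$$
\mathbb E_0\Big[\frac1{mMM'}\sum_\xi\mathrm{LR}(\xi)\,\mathbf 1\{\text{the output is not }\varepsilon\text{-optimal for }\xi\}\Big].
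$$

Fix a record and a light cell. The output fails for all members of all but $0.1M^{3/4}$ families. By Lemma D.1(2) and (3), the average of the summand over the members of this cell is at least $0.9(0.9-0.1)$.

The average failure probability is therefore at least $0.9\cdot0.95\cdot0.9\cdot0.8>1/2$. Together with Lemma D.3, this proves the theorem. ∎
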